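# The Exact Rate of Equitable Federated Learning when Clusters Miss Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Equitable-FL clusters the clients of each round by their activation vectors and gives every cluster the same weight. Its $O(1/\sqrt K)$ guarantee after $K$ rounds assumes that all $C$ clusters take part in every round. We ask what any algorithm can achieve without this assumption. In our model, $r$ clients per round are drawn from a large population in which every cluster has mass at least $p\le 1/(2C)$. The server learns the exact partition of each cohort, but gets no labels that match clusters across rounds. Let $C\to\infty$ with $rp/\log C\to a\in(0,1)$, with $K$ superpolynomial in $C$, and with $\log K=C^{o(1)}$. For smooth non-negative losses and a strongly convex objective, we prove that the minimax squared gradient norm is $K^{-\alpha(a)+o(1)}$, where $\alpha(a)$ is a harmonic measure in an explicit planar domain. For $a\le 1/4$,
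$$\alpha(a)=\tfrac2\pi\arctan\sinh(\pi\sqrt a).$$
In particular, no algorithm attains the rate $K^{-1/2}$ when $a<(\log(1+\sqrt2)/\pi)^2\approx0.0787$. The matching algorithm uses signed weights that couple several rounds. Without convexity, we place the exponent between $\alpha/(1+\alpha)$ and $\alpha$.

## 1 Introduction

Federated learning (FL) usually weights a group of clients in proportion to its size, so small groups have little influence on the model. Upadhyay and Hashemi [1] address this at the server. Their algorithm, Equitable-FL, clusters the sampled cohort using the Gram matrix of its activation vectors and assigns weight $1/C$ to each cluster. They prove an $O(1/\sqrt K)$ bound on the squared gradient norm of the cluster-balanced objective.

Their Assumption 4 requires a participant from every cluster in every round, and they regard its failure as an overly pessimistic case. Under uniform sampling, however, it is a coupon-collector condition. When most clusters have mass $p$, it needs a cohort of size about $p^{-1}\log C$. We study cohorts that are a fraction $a<1$ of this size.

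The difficulty is that the clustering is redone in every round. A block of one cohort carries no name, so the server cannot keep a participation count for each cluster. We show that polynomial convergence is still possible, and we find its exponent exactly.

The contributions are as follows. All of them concern the model of Section 3 and the asymptotic regime of Assumption 4 below.

- We prove the lower bound $K^{-\alpha(a)-o(1)}$ for all randomized algorithms. It holds for one-dimensional quadratic losses, even if clustering is perfect and each sampled client reveals its whole loss function.
- We give an aggregation rule, with signed weights, that attains $K^{-\alpha(a)+o(1)}$ for strongly convex objectives in any dimension.
- We compute $\alpha(a)$ in closed form for $a\le1/4$. This gives the sharp cohort size at which the rate $K^{-1/2}$ becomes attainable for strongly convex objectives.
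- For non-convex losses, our rule attains $K^{-\alpha/(1+\alpha)+o(1)}$ without any bound on client dissimilarity. This does not match the lower bound.

## 2 Related Work

**Clustering and Participation in Federated Learning.** Clustered sampling [2] uses similarities between clients to design the cohort. Other methods correct for unknown participation by estimating how often each client takes part [3, 4], or model the selection process [5]. They rely on identities or attributes that persist between rounds. We are not aware of a published lower bound for a cluster-balanced objective when only per-round partitions are observed.

**Estimation from Unlabeled Counts.** The closest earlier work concerns support size estimation [7, 8]. For a single sample, Wu and Yang [7] determine the logarithm of the minimax risk up to a constant factor, using Chebyshev polynomials and moment matching. Their lower bound draws the masses independently from a prior. Here the same masses govern all $K$ rounds, so dependence between the counts within a round becomes informative, and our algorithm exploits it. Unlabeled histograms [9], batches of unpaired samples [10] and permutation mixtures [11] are related models. Those works do not give the exponent found here.

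**Borrowed Techniques.** Harmonic measure governs the stability of analytic continuation through the classical two-constants theorem; see [13]. Polyanskiy and Wu [12] use complex analysis to find minimax exponents in other problems. Our estimator uses Good's formula for cumulants [14] and the classical expansion of the Cauchy kernel of a convex domain into exponentials. The overlap calculation in Lemma 4 is the second-moment method of Ingster [15]. The use of non-negativity in place of bounded dissimilarity comes from [6] and [1].

## 3 Background and Preliminaries

### 3.1 Federated Learning Setup

The population consists of $C$ clusters. Cluster $q$ has mass $\pi_q\ge p$ and a distribution $P_q$ over clients, and client $i$ has a loss $f_i$. The objective is the population version of the one in [1]:
$$f(w)=\frac1C\sum_{q=1}^C F_q(w),\qquad F_q(w)=\mathbb E_{i\sim P_q}f_i(w).$$
The server knows $C$, $p$, $r$, $K$ and a starting point $w_0$. It does not know the masses. Each round has three steps.

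**Downlink Communication:** A cohort of $r$ fresh clients is drawn independently from $\sum_q\pi_qP_q$, and the server sends them a model.

**Local Computation:** Each client computes a reply from its loss. Our algorithm asks for one stochastic gradient $g_i(w)$. Our lower bound allows the reply to be the function $f_i$ itself.

**Uplink Communication:** The server receives the replies and the exact partition of the cohort into clusters. The blocks of the partition are unnamed.

After $K$ rounds the server outputs a model $\hat w$. Its memory and computation are unrestricted.

## 4 Equitable Aggregation with Absent Clusters

### 4.1 Problem Statement and Motivation

We first explain the answer informally. The count of cluster $q$ in a cohort is nearly Poisson with mean $z_q\log C$, where $z_q\ge a$. Suppose a rule gives it expected weight $(1-\Phi(z_q))/C$. An absent cluster contributes nothing, which forces $\Phi(0)=1$. Equity requires $\Phi\approx0$ on $[a,\infty)$.

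The cost of meeting both demands depends on how far $\Phi$ must extend into the complex plane. A Poisson law with complex mean $z\log C$ has squared $L^2$ norm $C^{|z-b|^2/b}$ relative to the law with mean $b\log C$. It can therefore be hidden among $C$ clusters of rate $b$ when $|z-b|^2<b$. This suggests the following definition.

**Definition 1 (Exponent).** For $0<a<1$, let
$$\Omega_a=\bigcup_{b\ge a}\{z\in\mathbb C:\ |z-b|^2<b\}.$$
Then $\alpha=\alpha(a)$ is the probability that planar Brownian motion started at $0$ leaves $\Omega_a$ before it hits $[a,\infty)$.

The domain $\Omega_a$ is convex, because $|z-b|^2/b$ is jointly convex. It contains $0$ and lies in $\{\operatorname{Re}z>-1/4\}$.

Let $\psi$ map $\Omega_a$ conformally onto the parabolic region $\{u:|\operatorname{Im}\sqrt u|<1\}$, with $\psi(a)=0$ and $\psi'(a)>0$. By symmetry, $\psi$ is real and increasing on the real axis, and it maps $[a,\infty)$ onto $[0,\infty)$. The bounded function $|\operatorname{Im}\sqrt\psi|$ is harmonic off this ray. It equals $0$ on the ray and $1$ on $\partial\Omega_a$. Hence
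$$\psi(0)=-\alpha^2,\qquad 0<\alpha<1. \tag{1}$$

### 4.2 Framework: Pooled Aggregation

The algorithm has a parameter $d>0$ and a step size $\eta$. Put
$$r_-=r-r^{2/3},\qquad \Lambda=\frac{r_-p}{a},\qquad M=\frac{2d}{(1-a)\Lambda},\qquad 
\Phi(z)=\frac{\cos\big(d\sqrt{\psi(z)}\big)}{(1+z)^2\cosh(\alpha d)}.$$
Since cosine is even, $\Phi$ is holomorphic in $\Omega_a$.

For $\zeta\in\partial\Omega_a$, let $y_\zeta=\bar\zeta/\max\{|\zeta|,a\}$. Orient $\partial\Omega_a$ positively and define the complex measure
$$\mathcal M(d\zeta,dt)=\frac{\Lambda(y_\zeta-1)}{2\pi i}\,\Phi(\zeta)\,e^{-\Lambda t(y_\zeta-1)\zeta}\,d\zeta\,dt,\qquad t>0.$$
Let $\mathcal Q$ be the law of an independent pair $(\zeta,t)$, where $\zeta$ has arc-length density proportional to $|1+\zeta|^{-2}$ and $t$ is uniform on $(0,M]$.

---

**Algorithm 1: Pooled aggregation**

For $k=0,\dots,S-1$, where $S=\lfloor K/\lceil M\rceil\rfloor$:

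1. Draw $(\zeta,t)\sim\mathcal Q$. Set $m=\lceil t\rceil$ and $y=1+t(y_\zeta-1)/m$.
2. Draw $j$ uniformly from $\{0,\dots,m-1\}$, and compute $Z=\mathit{Pool}(w_k,y,j)$.
3. Set $\hat g_k=\operatorname{Re}\big(m\,\frac{d\mathcal M}{d\mathcal Q}(\zeta,t)\,Z\big)$ and $w_{k+1}=w_k-\eta\hat g_k$.

**Function** $\mathit{Pool}(w,y,j)$. Set $\ell=j+1$. In each of $\ell$ rounds $u=1,\dots,\ell$:

1. Send $w$ to the cohort and draw a $\mathrm{Poisson}(r_-)$ number. If it exceeds $r$, return $0$. Otherwise keep that many clients, chosen at random.
2. Pad the partition with empty blocks so that it has $C$ blocks. Let $N_q$ be the size of block $q$, and let $\bar g_q$ be its average gradient, with $\bar g_q=0$ if it is empty.
3. Give each block an independent uniform color in $\{0,\dots,j\}$. With $0^0=1$, compute
$$Y_0^{(u)}=\frac1C\sum_{q\text{ of color }0}(1-y^{N_q})\,\bar g_q,\qquad Y_i^{(u)}=\sum_{q\text{ of color }i}y^{N_q}\quad(1\le i\le j).$$

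Let $\omega$ be a primitive $\ell$-th root of unity. Return
$$Z=(-1)^j\frac{\ell^\ell}{\ell!}\prod_{i=0}^j\widetilde Y_i,\qquad \widetilde Y_i=\sum_{u=1}^\ell\omega^uY_i^{(u)}.$$

---

**Remark 1.** The update is a linear combination of client gradients. Its coefficients depend only on block sizes and on the server's randomness, and they may be negative. No block is ever matched to a block of another round.

**Remark 2.** Algorithm 1 of [1] uses activations only through their Gram matrix within a round. Our model grants the ideal Gram matrix, which is the indicator of belonging to the same cluster. The lower bound does not cover a server that can recognize clusters by comparing activations across rounds.

### 4.3 Convergence Analysis

The first three assumptions are those of [1], with constants normalized to one.

**Assumption 1 (Smoothness).** Every $f_i$ has a $1$-Lipschitz gradient.

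**Assumption 2 (Non-negativity).** Every $f_i$ is non-negative, and $f(w_0)\le1$.

**Assumption 3 (Bounded Variance).** Stochastic gradients are unbiased, are independent across clients, and have variance at most $1$.

The last assumption replaces the requirement that all clusters are present.

**Assumption 4 (Sampling Regime).** We have $C\to\infty$ and $p\le1/(2C)$, and for a fixed $a\in(0,1)$,
$$\frac{rp}{\log C}\to a,\qquad \frac{\log K}{\log C}\to\infty,\qquad \frac{\log\log K}{\log C}\to0.$$

Let $\mathcal R_0$ be the infimum over algorithms of the worst-case value of $\mathbb E\|\nabla f(\hat w)\|^2$ under Assumptions 1–3. For a fixed $\nu\in(0,1]$, let $\mathcal R_\nu$ be the same quantity when $f$ is also $\nu$-strongly convex. The proofs are in Appendix A.

**Theorem 1 (Exact exponent in the strongly convex case).** *Under Assumption 4,*
$$\mathcal R_\nu=K^{-\alpha(a)+o(1)}.$$
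*Algorithm 1 attains this rate. The lower bound holds for losses $f_i(w)=\frac12(w-x_i)^2$ with $x_i\in\{0,1\}$, revealed in full to the server.*

**Theorem 2 (Smooth non-convex case).** *Under Assumption 4,*
$$K^{-\alpha(a)-o(1)}\le\mathcal R_0\le K^{-\alpha(a)/(1+\alpha(a))+o(1)}.$$

**Remark 3.** The lower bounds also hold for $n$ named clients sampled without replacement, as in [1], once $n$ is large enough in terms of $C,r,K$. Round the two populations in the proof to $n$ clients and assign names at random. Their masses exceed $p$ strictly, so they remain admissible. Some client appears twice with probability at most $(Kr)^2/n$. Thus the laws of the transcripts and the minimizers converge to those in the proof as $n\to\infty$.

## 5 Evaluating the Exponent

**Proposition 1.** *For $0<a\le1/4$, we have $\alpha(a)=\frac2\pi\arctan\sinh(\pi\sqrt a)$.*

*Proof.* If $|z|\ge a$, the minimum of $|z-b|^2/b$ over $b\ge a$ is $2(|z|-\operatorname{Re}z)=4(\operatorname{Im}\sqrt z)^2$. If $|z|<a$, then both $|z-a|<2a\le\sqrt a$ and $|\operatorname{Im}\sqrt z|<1/2$ hold. So $\Omega_a=\{|\operatorname{Im}\sqrt z|<1/2\}$.

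The function $\cosh(\pi\sqrt z)$ maps this domain conformally onto the right half-plane. Comparing normalizations at $a$ gives
$$\cosh\Big(\frac\pi2\sqrt{\psi(z)}\Big)=\frac{\cosh(\pi\sqrt z)}{\cosh(\pi\sqrt a)}.$$
At $z=0$, equation (1) yields $\cos(\pi\alpha/2)=1/\cosh(\pi\sqrt a)$, which is the claim. ∎

The exponent equals $1/2$ at
$$a^*=\big(\log(1+\sqrt2)/\pi\big)^2\approx0.0787.$$
Under Assumption 4 with $a<a^*$, no algorithm has an $O(1/\sqrt K)$ guarantee, even with a constant polynomial in $C$. For $a>a^*$ the guarantee is attainable for strongly convex objectives, discarding clients if $a>1/4$.

| $a$ | 0.01 | 0.04 | $a^*$ | 0.16 | 0.25 |
|---|---|---|---|---|---|
| Optimal exponent, strongly convex | 0.197 | 0.376 | 0.500 | 0.647 | 0.739 |
| Attained exponent, non-convex | 0.164 | 0.273 | 0.333 | 0.393 | 0.425 |

As $a\uparrow1$, the boundary of the convex domain $\Omega_a$ approaches $0$ while the ray stays away from it. Hence $\alpha\to1$, and the attained non-convex exponent tends to the value $1/2$ of [1].

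## 6 Conclusion and Future Work

Below the coupon-collector cohort size, and in the regime of Assumption 4, per-round clustering supports exactly the rate $K^{-\alpha(a)+o(1)}$ for strongly convex objectives. The non-convex exponent remains open between the two bounds of Theorem 2. Our results are asymptotic in $C$, and the weights of Algorithm 1 are large, so we make no claim about its practical performance.

# Appendix

## A Theorems and Lemmas

Limits are taken along the sequence in Assumption 4 and are uniform over instances. That assumption gives
$$C=K^{o(1)},\qquad \log K=C^{o(1)},\qquad r/C\to\infty.$$
A Poisson variable with mean $r\pm r^{2/3}+o(1)$ falls on the other side of $r$ with probability $e^{-\Omega(r^{1/3})}$. This is smaller than every fixed power of $1/K$.

### Proof of the upper bounds in Theorems 1 and 2

Let $G(w)^2=\frac1C\sum_q\mathbb E_{i\sim P_q}\mathbb E\|g_i(w)\|^2$. Assumptions 1 and 2 give $\|\nabla f_i\|^2\le2f_i$, so $G^2\le2f+1$.

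Take $\delta$ and $V$ from Lemma 1, and put $\beta=\delta^2+\eta V$. Smoothness and Young's inequality give
$$\mathbb E[f(w_{k+1})\mid w_k]\le f(w_k)-\frac\eta2\|\nabla f(w_k)\|^2+\frac{\eta\beta}2\big(2f(w_k)+1\big). \tag{2}$$
In both cases below, $S=K^{1-o(1)}$.

*Strongly convex case.* Choose $d=\frac12\log K$ and $\eta=2\log K/(\nu S)$. Then $\beta\le K^{-\alpha+o(1)}$, so eventually $\beta\le\nu/2$ and $\eta\nu\le1$.

Let $\Delta_k=\mathbb Ef(w_k)-\min f$. Since $\min f\le1$ and $\|\nabla f\|^2\ge2\nu(f-\min f)$, inequality (2) gives
$$\Delta_{k+1}\le(1-\eta\nu/2)\Delta_k+\tfrac32\eta\beta.$$
Thus $\Delta_S\le1/K+3\beta/\nu$, and $\mathbb E\|\nabla f(w_S)\|^2\le2\Delta_S\le K^{-\alpha+o(1)}$.

*Non-convex case.* Choose $d=\frac{\log K}{2(1+\alpha)}$ and $\eta=(S\delta^2+\sqrt{SV})^{-1}$. Then $S\eta\beta\le2$.

By (2), the quantity $\mathbb Ef(w_k)+\frac12$ grows by a factor of at most $1+\eta\beta$ per step. So it stays below $\frac32e^2$. Summing (2) now gives
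$$\frac1S\sum_{k<S}\mathbb E\|\nabla f(w_k)\|^2\le\frac2{\eta S}+3e^2\beta=O\big(\delta^2+\sqrt{V/S}\big)\le K^{-\alpha/(1+\alpha)+o(1)}.$$
The algorithm outputs a uniformly random iterate. ∎

### Proof of the lower bounds in Theorems 1 and 2

**Step 1: a bounded domain.** Fix $B>a$ and $0<\epsilon<1-a$. Implied constants in this proof may depend on them. Let
$$\Omega'=\bigcup_{a\le b\le B}\{z:|z-b|^2<(1-\epsilon)b\}.$$
This domain is bounded and convex, and it contains $0$. Let $\alpha'$ be the probability that Brownian motion from $0$ leaves $\Omega'$ before it hits $[a,B]$.

As $B\uparrow\infty$ and $\epsilon\downarrow0$, these domains increase to $\Omega_a$. A path that reaches $[a,\infty)$ inside $\Omega_a$ is compact up to that time, so it reaches $[a,B]$ inside some $\Omega'$. Hence $\alpha'\downarrow\alpha$. It suffices to prove the lower bound $K^{-\alpha'-o(1)}$.

Map $\Omega'\setminus[a,B]$ conformally onto an annulus $\{1<|u|<R\}$, symmetrically about the real axis, with the slit going to the unit circle. Compose with $u\mapsto(u+u^{-1})/2$. The composition has equal real boundary values on the two sides of the slit, so it extends across the slit. We obtain a conformal map
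$$J:\Omega'\to\mathcal E_R,\qquad J([a,B])=[-1,1].$$
Here $\mathcal E_R$ is the open ellipse with foci $\pm1$ whose semi-axes sum to $R$. Choose the sign so that $J$ is increasing on the real axis.

Write $J(0)=-(\rho+\rho^{-1})/2$ with $1<\rho<R$. The harmonic measure of the outer circle of the annulus is $\log|u|/\log R$. Therefore
$$\alpha'=\log\rho/\log R. \tag{3}$$

**Step 2: two populations.** Put
$$s=\Big\lceil\frac{\log(K\log K)}{2\log R}\Big\rceil,\qquad H=\lfloor C/s^2\rfloor,\qquad r_+=r+r^{2/3},\qquad \Lambda_+=\frac{r_+p}a.$$
Then $s=C^{o(1)}$, $H=C^{1-o(1)}$ and $e^{\Lambda_+}=C^{1+o(1)}$.

Let $T_s$ be the Chebyshev polynomial of degree $s$. Let $\mathbf z(\tau)$ be the multiset of solutions of
$$T_s(J(z))=\tau.$$
By Lemma 3, it has $s$ elements in $\Omega'$ for every complex $|\tau|\le R^s/4$. For $\tau\in\{0,1\}$ they all lie in $[a,B]$. Write $b_1<\dots<b_s$ for the elements of $\mathbf z(0)$.

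For $\tau\in\{0,1\}$, population $\tau$ gives each cluster a rate $z_q\ge a$, as follows.

- There are $s$ clusters with rates $\mathbf z(\tau)$.
- For each $l$, there are $H-1$ clusters with rate $b_l$.
- All the remaining clusters but one have rate $a$.
- The last cluster has the same rate in both populations, chosen so that $\sum_q(1+\Lambda_+z_q)=r_+$ in population $0$.

The first three kinds contribute at most
$$C(1+a\Lambda_+)+sHB\Lambda_+\le r_+/2+o(r)$$
to this sum, since $Cp\le1/2$ and $sH=o(C)$. So the last rate exceeds $a$. In population $1$ the sum is $r_++O(\Lambda_+sR^{-s})=r_++o(1)$, by Lemma 3 applied to the sum of the rates.

Let $\pi_q$ be proportional to $1+\Lambda_+z_q$. Then
$$\pi_q\ge\frac{1+r_+p}{r_++1}>p.$$
In cluster $q$, a fraction $1/(1+\Lambda_+z_q)$ of the clients have $x_i=1$, and the others have $x_i=0$. Take $f_i(w)=\frac12(w-x_i)^2$, exact gradients and $w_0=0$. Assumptions 1–3 hold, $f$ is $1$-strongly convex, and
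$$\nabla f(w)=w-\theta_\tau,\qquad \theta_\tau=\frac1C\sum_q\frac1{1+\Lambda_+z_q}.$$

**Step 3: the populations are indistinguishable.** Replace a cohort by a Poisson sample of mean size $\sum_q(1+\Lambda_+z_q)$. Cluster $q$ then supplies $\mathrm{Poisson}(\Lambda_+z_q)$ clients with $x_i=0$ and $\mathrm{Poisson}(1)$ clients with $x_i=1$, all independently.

Let $Q_\tau$ be the law of the *unordered* counts of clients with $x_i=0$ in the $sH$ clusters of the first two kinds. A round can be simulated from one draw of $Q_\tau$ without knowing $\tau$:

1. Generate the counts of clients with $x_i=0$ in the other clusters.
2. Add an independent $\mathrm{Poisson}(1)$ number of clients with $x_i=1$ to every cluster.
3. Order all clients at random, and report the first $r$ with their partition.

The simulation fails only if there are fewer than $r$ clients. The probability that this happens in any of the $K$ rounds is $o(1)$.

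By Lemmas 3 and 4,
$$\chi^2(Q_1\,\|\,Q_0)\le(16R^{-s})^2\le\frac{256}{K\log K}.$$
Since $1+\chi^2$ is multiplicative over independent draws, the two laws of the entire transcript are at total variation distance $o(1)$.

**Step 4: conclusion.** Le Cam's two-point bound shows that every algorithm satisfies
$$\max_{\tau\in\{0,1\}}\mathbb E_\tau(\hat w-\theta_\tau)^2\ge\big(\tfrac18-o(1)\big)(\theta_1-\theta_0)^2.$$
By Lemma 5, the right side is at least $K^{-\alpha'-o(1)}$. ∎

### A.1 Lemmas and Proofs

**Lemma 1 (Gradient estimator).** *Suppose $d/\log K$ is a positive constant. Conditionally on $w_k$, Algorithm 1 satisfies*
$$\|\mathbb E\hat g_k-\nabla f(w_k)\|\le\delta\,G(w_k),\qquad \mathbb E\|\hat g_k\|^2\le V\,G(w_k)^2,$$
*with $\delta=O(e^{-\alpha d})$ and $V=e^{2(1-\alpha)d+o(d)}$.*

*Proof.* First suppose that *Pool* can always obtain its Poisson number of clients. The counts $N_q$ are then independent Poisson variables with means $\Lambda z_q$, where $z_q=r_-\pi_q/\Lambda\ge a$. Also $e^\Lambda=C^{1+o(1)}$ and $\Lambda=o(d)$.

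*Integral representation.* By (1) and the bound $|\cos\xi|\le e^{|\operatorname{Im}\xi|}$,
$$\Phi(0)=1,\qquad |\Phi|\le2e^{-\alpha d}\text{ on }[a,\infty),\qquad |\Phi(z)|\le\frac{2e^{(1-\alpha)d}}{|1+z|^2}\text{ on }\Omega_a. \tag{4}$$
By Carathéodory's theorem, $\Phi$ extends continuously to $\partial\Omega_a$. The decay in (4) justifies Cauchy's formula over this unbounded curve.

Fix $\zeta\in\partial\Omega_a$. The minimum of $|\zeta-b|^2/b$ over $b\ge a$ equals $1$ and is attained at $b=\max\{|\zeta|,a\}$. We have $|y_\zeta|\le1$, with equality if $b>a$. Hence
$$\kappa:=\operatorname{Re}\big((y_\zeta-1)\zeta\big)=\frac{|\zeta|^2}b-\operatorname{Re}\zeta=\frac{1-a(1-|y_\zeta|^2)}2\ge\frac{1-a}2. \tag{5}$$
For real $z\ge0$ we have $\operatorname{Re}((y_\zeta-1)z)\le0$, and so
$$\frac1{\zeta-z}=\Lambda(y_\zeta-1)\int_0^\infty e^{-\Lambda t(y_\zeta-1)(\zeta-z)}\,dt.$$
Subtracting Cauchy's formulas at $0$ and at $z_q$ gives
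$$1-\Phi(z_q)=\int\big(1-e^{\Lambda t(y_\zeta-1)z_q}\big)\,\mathcal M(d\zeta,dt). \tag{6}$$
By (4) and (5), the part with $t>M$ is $O(e^{(1-\alpha)d}e^{-d})=O(e^{-\alpha d})$.

*Bias.* The number $y$ in Algorithm 1 is a convex combination of $1$ and $y_\zeta$, so $|y|\le1$. Put $\xi_q=e^{\Lambda z_q(y-1)}$. Then
$$\sum_{j<m}(1-\xi_q)\xi_q^j=1-\xi_q^m=1-e^{\Lambda t(y_\zeta-1)z_q}.$$
By Lemma 2, (4) and (6),
$$\mathbb E\hat g_k=\frac1C\sum_q\big(1+O(e^{-\alpha d})\big)\nabla F_q(w_k).$$
Since $\frac1C\sum_q\|\nabla F_q\|\le G$, this proves the bias bound.

*Second moment.* Apply Lemma 2 with $v=Ce^{-a\Lambda(1-|y|^2)}$, which is at least $1$ for large $C$. By convexity, $1-|y|^2\ge\frac tm(1-|y_\zeta|^2)$. Also $m-1\le t$ and $(m-1)t/m\ge t-1$. Together with (5), these give
$$(m-1)\big(1-a(1-|y|^2)\big)\le2\kappa t+1.$$
Since $m\Lambda=O(d)$ and $\log m=o(\Lambda)$, it follows that
$$(c_0\ell)^{4\ell}v^j\le(c_0m)^{4m}v^{m-1}\le e^{2\kappa\Lambda t+o(d)}.$$
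On the other hand, (4) gives
$$\Big|m\frac{d\mathcal M}{d\mathcal Q}\Big|\le e^{(1-\alpha)d-\kappa\Lambda t+o(d)}.$$
The terms in $\kappa\Lambda t$ cancel when the second bound is squared and multiplied by the first. This gives $V$.

*Overflow.* The actual estimator equals the one just analyzed, except that it is zero when a Poisson number exceeds $r$. This cannot increase the second moment. By Cauchy–Schwarz, it changes the mean by at most
$$\big(V\lceil M\rceil e^{-\Omega(r^{1/3})}\big)^{1/2}G=o(e^{-\alpha d})\,G. \qquad∎$$

**Lemma 2 (Pooling without labels).** *Run Pool with independent counts $N_q\sim\mathrm{Poisson}(\lambda_q)$ and with $|y|\le1$. Let $\xi_q=e^{\lambda_q(y-1)}$ and $v\ge\max\{1,\sum_qe^{-\lambda_q(1-|y|^2)}\}$. For an absolute constant $c_0\ge1$,*
$$\mathbb EZ=\frac1C\sum_q(1-\xi_q)\xi_q^j\,\nabla F_q(w),\qquad \mathbb E\|Z\|^2\le(c_0\ell)^{4\ell}v^j\,G(w)^2.$$

*Proof.* We treat the vector $Y_0$ one coordinate at a time. Joint cumulants are multilinear, and they add over independent summands. So for a non-empty $I\subseteq\{0,\dots,j\}$,
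$$\operatorname{cum}(\widetilde Y_i:i\in I)=\Big(\sum_{u=1}^\ell\omega^{u|I|}\Big)\operatorname{cum}(Y_i:i\in I).$$
This vanishes unless $|I|=\ell$. The moment–cumulant formula then gives Good's identity
$$\mathbb E\prod_{i=0}^j\widetilde Y_i=\ell\operatorname{cum}(Y_0,\dots,Y_j).$$

The vector $(Y_0,\dots,Y_j)$ is a sum of independent contributions, one from each cluster. Because of the coloring, each contribution has at most one non-zero entry. In the expansion of its cumulant into moments, only the partition into singletons survives. Its cumulant is therefore $(-1)^jj!$ times the product of its means.

Since $\mathbb Ey^{N_q}=\xi_q$, that product is $\ell^{-\ell}C^{-1}(1-\xi_q)\xi_q^j\nabla F_q(w)$. Summing over $q$ proves the first claim.

For the second claim, condition on all counts and colors. This fixes $\widetilde Y_1,\dots,\widetilde Y_j$. By Jensen's inequality, the conditional second moment of $\widetilde Y_0$ is at most $4\ell^2G^2$.

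Now let $j\ge1$ and $i\ge1$. The variable $Y_i-\mathbb EY_i$ is a sum of independent centered terms of modulus at most $2$. Their total variance is at most $\sum_q\mathbb E|y|^{2N_q}\le v$. Bernstein's inequality bounds the $L^{2j}$ norm of such a sum by $O(\sqrt{jv}+j)$.

Since $\sum_u\omega^u=0$, the means cancel in $\widetilde Y_i$, and so $\|\widetilde Y_i\|_{2j}\le c\,\ell^2\sqrt v$ for an absolute constant $c$. Hölder's inequality gives
$$\mathbb E\prod_{i=1}^j|\widetilde Y_i|^2\le(c\ell^2)^{2j}v^j.$$
The bound $\ell^\ell/\ell!\le e^\ell$ completes the proof. ∎

The remaining lemmas use the notation of the lower-bound proof and hold for large $C$.

**Lemma 3 (Symmetric functions of a level set).** *For $|\tau|\le R^s/4$, all roots of $T_s=\tau$ lie in $\mathcal E_R$. Let $\Psi$ be a finite or countable family of symmetric holomorphic functions on $(\Omega')^s$, and let $\|\cdot\|$ be a weighted $\ell_2$ norm. If $\|\Psi(\mathbf z(\tau))\|\le A$ whenever $|\tau|=R^s/4$, then*
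$$\|\Psi(\mathbf z(1))-\Psi(\mathbf z(0))\|\le8AR^{-s}.$$

*Proof.* A point outside $\mathcal E_R$ has the form $x=(u+u^{-1})/2$ with $|u|\ge R$. There
$$|T_s(x)|=\tfrac12|u^s+u^{-s}|\ge\tfrac12(R^s-R^{-s})>R^s/4.$$
This proves the first claim.

Away from the critical values $\tau=\pm1$, the roots are locally holomorphic in $\tau$. A symmetric function of them is single-valued, and it is continuous at $\pm1$. It is therefore holomorphic on a neighborhood of the closed disc.

Cauchy's formula in each coordinate gives
$$\Psi(\mathbf z(1))-\Psi(\mathbf z(0))=\frac1{2\pi i}\oint_{|\tau|=R^s/4}\frac{\Psi(\mathbf z(\tau))}{\tau(\tau-1)}\,d\tau.$$
By Minkowski's inequality, its norm is at most $A/(R^s/4-1)\le8AR^{-s}$. ∎

Extend $Q_\tau$ to complex $\tau$ by using the formula $e^{-\lambda}\lambda^k/k!$ with complex Poisson means. The mass $Q_\tau(h)$ of each multiset $h$ is a symmetric holomorphic function of $\mathbf z(\tau)$. Use the norm
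$$\|Q\|^2=\sum_h\frac{|Q(h)|^2}{Q_0(h)},$$
for which $\|Q_1-Q_0\|^2=\chi^2(Q_1\,\|\,Q_0)$.

**Lemma 4 (Hiding complex rates).** *For every $|\tau|\le R^s/4$, we have $\|Q_\tau\|\le2$.*

*Proof.* We first divide the $sH$ rates into groups, and then bound each group.

*Grouping.* The nodes $b_l$ become dense in $[a,B]$, and the gaps between consecutive nodes tend to zero. So every $z\in\Omega'$ can be assigned a home $l$ such that
$$|z-b_{l'}|^2\le(1-\epsilon/2)\,b_{l'}\qquad\text{whenever }|l'-l|\le1. \tag{7}$$
Assign the $H-1$ copies of $b_l$ to home $l$, and assign homes to the $s$ elements of $\mathbf z(\tau)$.

Sort all the rates by home, and cut the list into $s$ consecutive groups of size $H$. The number of rates with home at most $l$ differs from $lH$ by at most $s$, and $s=o(H)$. Hence every member of group $l$ has home $l-1$, $l$ or $l+1$. Moreover, at most $3s$ members of group $l$ differ from $b_l$.

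*One group.* Let $b=b_l$, and let $z_1,\dots,z_H$ be the rates in the group. Let $L_z$ be the density of the Poisson law with mean $\Lambda_+z$ relative to the one with mean $\Lambda_+b$. Summing the exponential series gives
$$\mathbb E\,L_z\overline{L_{z'}}=\exp\big(\Lambda_+(z-b)\overline{(z'-b)}/b\big).$$
Let $\bar L$ be the product density of the group, averaged over all orderings of its members. For a uniform permutation $\sigma$,
$$\mathbb E|\bar L|^2=\mathbb E_\sigma\exp\Big(\frac{\Lambda_+}b\sum_i(z_i-b)\overline{(z_{\sigma(i)}-b)}\Big).$$
Put $I=\{i:z_i\ne b\}$ and $W=e^{(1-\epsilon/2)\Lambda_+}$. By (7), the last expression is at most
$$\mathbb E\,W^{|I\cap\sigma(I)|}\le\sum_k\binom{|I|}k(W-1)^k\Big(\frac{|I|}H\Big)^k\le\exp(9s^2W/H).$$

*All groups.* Take the product over the $s$ groups and then forget the order of the counts. This sends the reference measure to $Q_0$ and the complex measure to $Q_\tau$. By Jensen's inequality, forgetting information cannot increase the $L^2$ norm of a density. Thus
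$$\|Q_\tau\|^2\le\exp(9s^3W/H)=\exp\big(C^{-\epsilon/2+o(1)}\big)\le4. \qquad∎$$

**Lemma 5 (Separation of the minimizers).** *We have $|\theta_1-\theta_0|\ge K^{-\alpha'/2-o(1)}$.*

*Proof.* The function $\varphi(x)=1/(1+\Lambda_+J^{-1}(x))$ has a single pole in $\mathcal E_R$. The pole is simple and lies at $x_*=J(-1/\Lambda_+)$, which tends to $J(0)<-1$. Write
$$\varphi(x)=\frac{c_*}{x-x_*}+\varphi_0(x),\qquad c_*=\frac{J'(-1/\Lambda_+)}{\Lambda_+}=\Theta(1/\Lambda_+).$$
Near $\partial\mathcal E_R$, both $\varphi$ and the pole term are $O(1/\Lambda_+)$. By the maximum principle, $\varphi_0=O(1/\Lambda_+)$ throughout $\mathcal E_R$.

The quantity $C(\theta_1-\theta_0)$ is the sum of $\varphi$ over the roots of $T_s=1$ minus its sum over the roots of $T_s=0$. By Lemma 3, the contribution of $\varphi_0$ is $O(sR^{-s}/\Lambda_+)$.

For the pole term, use
$$\sum_{T_s(x)=\tau}\frac1{x-x_*}=-\frac{T_s'(x_*)}{T_s(x_*)-\tau}.$$
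Write $x_*=-(\rho_*+\rho_*^{-1})/2$ with $\rho_*>1$, so that $\rho_*\to\rho$ and $|T_s(x_*)|\le\rho_*^s$. All zeros of $T_s$ lie in $[-1,1]$, so $|T_s'(x_*)/T_s(x_*)|\ge s/(1+|x_*|)$. The contribution of the pole therefore has modulus
$$|c_*|\,\Big|\frac{T_s'(x_*)}{T_s(x_*)}\Big|\,\frac1{|T_s(x_*)-1|}\ge\frac{|c_*|\,s}{2(1+|x_*|)}\,\rho_*^{-s}.$$
Since $\rho<R$, this dominates the contribution of $\varphi_0$.

Finally, $C\Lambda_+=K^{o(1)}$, and $\rho_*^{-s}=K^{-\alpha'/2+o(1)}$ by (3) and the choice of $s$. ∎
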